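# Cross-Validation Bandwidth Choice for Kernel Density Estimates with Many Selection Biased Samples

Claude

*Autonomous unpublished manuscript*

A density is estimated by kernel smoothing of Vardi's nonparametric maximum likelihood estimate, from $n$ observations in $s$ biased samples. The number $s$ may grow with $n$ and may equal $n$. We correct least-squares cross-validation by a term computed from the observed information, and prove that the resulting bandwidth is asymptotically optimal. The density need only be bounded. The design must satisfy bounds on its inverse sampling weights, its density ratios and its spectral gap. In the standard univariate second-order case, with samples of comparable size, bounded inverse weights and a gap bounded away from zero, the corrected criterion is optimal for $s\le n^\alpha$, $\alpha<3/5$, and the uncorrected one for $s=o(n^{1/5})$. Examples show that neither exponent can be raised for these criteria, and that the criterion of Wu (1997) can fail with two samples.

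*Key words and phrases:* kernel density estimate, biased sampling, nonparametric MLE, cross-validation, spectral gap, double truncation.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations in $\mathbf R^d$, where $X_i$ has distribution $G_i$ with density

$$g_i=\frac{w_if}{W_i},\qquad W_i=\int w_if\in(0,\infty).\tag{1}$$

The weights $w_i\ge0$ are known. The density $f$, its distribution $F$ and the constants $W_i$ are not. The observations form $s$ samples of sizes $n_1,\dots,n_s$, with a common weight within each sample. We keep $f$ fixed and let the rest of the design depend on $n$. Fine stratification makes $s$ large, and doubly truncated data have $s=n$ once we condition on the truncation limits.

For fixed $s$, the nonparametric maximum likelihood estimate (NPMLE) of $F$ is due to Vardi (1985), and its limit theory to Gill, Vardi and Wellner (1988). Jones (1991) smoothed it with a kernel in the one-sample case. Write $\mathrm{ISE}(h)$ for the integrated squared error at bandwidth $h$. A bandwidth $\hat h$ selected from a set $H_n$ is *asymptotically optimal* if

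$$\mathrm{ISE}(\hat h)\big/\min_{h\in H_n}\mathrm{ISE}(h)\to1.\tag{2}$$

For direct samples, Stone (1984) proved (2) for least-squares cross-validation. Lerasle, Magalhães and Reynaud-Bouret (2016) and Lacour, Massart and Rivoirard (2017) give oracle inequalities for related rules. Bandwidth selectors were developed for one length biased sample by Guillamón, Navarro and Ruiz (1998) and Borrajo, González-Manteiga and Martínez-Miranda (2017), and for doubly truncated data by Moreira and Van Keilegom (2013). The closest result to ours is Theorem 4.1 of Wu (1997). It asserts (2) for a Hölder continuous density and a fixed number of samples, each holding a positive fraction of the data. We know of no earlier theorem of type (2) in which the number of unknown $W_i$ grows.

When that number grows, the error in the estimated $W_i$ can enter the risk at first order. Deleting an observation from the kernel sum also leaves its effect on the masses of the other observations. We calculate both effects and obtain an explicit corrected criterion. Under conditions A1–A4 below, which require no smoothness of $f$, it satisfies (2) in probability. Convergence is almost sure for fixed designs and for bounded inverse weights. We also give a condition under which the correction can be dropped, and examples that show how far the conditions are needed. One example shows that Wu's theorem does not hold as stated when a weight vanishes on part of the support.

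Section 2 introduces the estimate and three indices of the design. Section 3 treats the risk, Section 4 contains the main theorem, and Section 5 compares the criteria. Section 6 contains the proofs.

## 2. KERNEL SMOOTHING OF THE NPMLE

Assume throughout that $\sum_iw_i>0$ on $S=\{f>0\}$. Functions built from the weights are considered on $S$ only. The NPMLE is $\hat F=\sum_j\hat p_j\delta_{X_j}$, where

$$\hat p_j=\Big(\sum_{i=1}^n\frac{w_i(X_j)}{\hat W_i}\Big)^{-1},\qquad \hat W_i=\sum_{j=1}^n\hat p_jw_i(X_j),\qquad\sum_{j=1}^n\hat p_j=1.\tag{3}$$

The density estimate, the same as Wu's, is $\hat f_h=K_h*\hat F$, with $K_h=h^{-d}K(\cdot/h)$. By (3), the $n\times n$ matrix

$$Q_{ij}=\hat p_jw_i(X_j)/\hat W_i$$

is doubly stochastic. Statistics are defined arbitrarily when (3) has no unique positive solution or a required inverse does not exist.

We write $\mu(\phi)=\int\phi\,d\mu$. On $\mathbf R^n$ we use $\langle v,v'\rangle=n^{-1}\sum v_iv_i'$ and the corresponding normalized norms $|v|_p$. The projection onto the constant vector $\mathbf 1$ is $\Pi$. For a matrix $A$, $\|A\|$ is the spectral norm and $A^+$ the Moore–Penrose inverse. Put $\bar G=n^{-1}\sum G_i$ and

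$$\xi=\Big(\frac1n\sum_i\frac{w_i}{W_i}\Big)^{-1},\qquad a_i=\frac{\xi w_i}{W_i},\qquad P_{ik}=\frac1n\bar G(a_ia_k).\tag{4}$$

Then $dF=\xi\,d\bar G$, $dG_i=a_i\,d\bar G$, and the vector $a=(a_i)$ satisfies $|a(x)|_1=1$.

The matrix $P$ is a version of the overlap matrix used in free energy calculations (Klimovich, Shirts and Mobley, 2015). It is symmetric and stochastic, with eigenvalues $1=\mu_1\ge\dots\ge\mu_n\ge0$. Our indices are

$$B_n=\max_i\sup_Sa_i,\qquad\gamma_n=1-\mu_2,\qquad\kappa_n=\sum_{i\ge2}\frac{\mu_i^2}{1-\mu_i}.\tag{5}$$

Since $\sum_ia_i=n$, $\operatorname{rank}P\le s$ and $\operatorname{tr}P\le B_n$,

$$1\le B_n\le n/\min_in_i,\qquad\kappa_n\le\min(s,B_n)/\gamma_n.\tag{6}$$

Finally, set $L=I-P$ and $\Gamma(x,y)=\langle a(x),L^+a(y)\rangle$.

## 3. ASYMPTOTIC RISKS

For a weight function $\pi\ge0$, let $\|\phi\|_\pi^2=\int\phi^2\pi$ and $\mathrm{ISE}(h)=\|\hat f_h-f\|_\pi^2$. Define

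$$b_h=K_h*f-f,\qquad R_0(h)=\|b_h\|_\pi^2+\frac1{nh^d},\qquad r_n=\min_{H_n}R_0 .$$

Thus $r_n$ is the order of the best risk for a direct sample. We assume the following for large $n$.

**A1.** The functions $f$ and $\pi$ are bounded, and $\int\pi f>0$. The kernel $K$ is Hölder continuous with compact support, and $\int K=1$.

**A2.** $H_n$ is a nonempty compact subset of $[n^{-1/d},1]$, and $\max H_n\to0$.

**A3.** For some constant $C$, $F(\xi)\le C$, and $\xi\le C$ on the set $N$ of points within some fixed positive distance of $\{\pi>0\}$.

**A4.** $\gamma_n=n^{-o(1)}$, and $r_n\ge n^{\varepsilon}(n^{-1}+B_n^2n^{-2})$ for some $\varepsilon>0$.

Condition A3 is not among Wu's stated hypotheses. Its first part is the usual finite variance condition for root-$n$ estimation of the $W_i$.

Introduce the kernels

$$k_1(x,y)=\pi(x)K_h(x-y),\qquad k_2(x,y)=\int\pi(t)K_h(t-x)K_h(t-y)\,dt,\tag{7}$$

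and put

$$V(k)=\frac1n\int k(x,x)\xi(x)\,dF(x)+\frac1n\iint k\,\Gamma\,dF\,dF,\qquad R(h)=\|b_h\|_\pi^2+V(k_2).\tag{8}$$

Call a design *fixed* if $s$ and the weights do not depend on $n$, each sample is an initial segment of one i.i.d. sequence, and $n_i/n\to\lambda_i>0$.

**THEOREM 3.1.** *Assume A1–A4. Then $R\ge cR_0$ on $H_n$ for some $c>0$ and all large $n$. There are events $E_n$ with $\Pr(E_n)\to1$ on which (3) has a unique positive solution and*

$$|\mathrm{ISE}(h)-R(h)|\le n^{-\varepsilon/5}R_0(h)\qquad\text{for all }h\in H_n.\tag{9}$$

*If the design is fixed, or if $\sup_S\xi=O(1)$, then with probability one $E_n$ occurs for all large $n$.*

*Remark 3.1.* Suppose that $h^d\le n^{-\varepsilon_0}$ on $H_n$ for some $\varepsilon_0>0$, as in Wu (1997). Then $r_n\ge n^{\varepsilon_0-1}$, so the second part of A4 holds for every bounded $f$ as soon as $B_n=O(n^{1/2})$.

*Remark 3.2.* The term containing $\Gamma$ in (8) is the cost of estimating the $W_i$. In the design of Section 5.2 it can double the variance.

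## 4. CROSS-VALIDATION BANDWIDTH SELECTION

The direct analogue of least-squares cross-validation is

$$\mathrm{CV}_0(h)=\|\hat f_h\|_\pi^2-2\sum_{j\ne l}\hat p_j\hat p_lk_1(X_j,X_l).\tag{10}$$

For one length biased sample this is, up to normalization, the criterion of Guillamón et al. (1998). We propose instead

$$\mathrm{CV}(h)=\|\hat f_h\|_\pi^2-2\sum_{j,l}(1-M_{jl})\hat p_j\hat p_lk_1(X_j,X_l),\qquad M=(I-Q^TQ+\Pi)^{-1}.\tag{11}$$

Replacing $M$ by $I$ gives (10), and $M=I$ when $s=1$. The matrix $M$ does not depend on $h$, and the NPMLE is computed only once.

The matrix $I-Q^TQ$ is the observed information for the log masses. So (11) is a covariance penalty in the sense of Efron (2004). For a fixed number of samples, related information formulas appear in Kong et al. (2003).

Let $\hat h$ and $\hat h_0$ be any minimizers over $H_n$ of $\mathrm{CV}$ and $\mathrm{CV}_0$, respectively, and put

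$$\Delta(h)=n^{-1}\iint k_1\Gamma\,dF\,dF .$$

**THEOREM 4.1.** *Assume A1–A4. The events $E_n$ of Theorem 3.1 can be chosen so that on $E_n$, for all $h\in H_n$,*

$$|\mathrm{CV}(h)-\mathrm{ISE}(h)-C_n|+|\mathrm{CV}_0(h)+2\Delta(h)-\mathrm{ISE}(h)-C_n|\le n^{-\varepsilon/5}R_0(h),\tag{12}$$

*where the random variable $C_n$ does not depend on $h$. Consequently, on $E_n$:*

(a) $\mathrm{ISE}(\hat h)\le\{1+O(n^{-\varepsilon/5})\}\min_{H_n}\mathrm{ISE}$.

(b) *If also $\kappa_n=o(nr_n)$, then* $\mathrm{ISE}(\hat h_0)\le\{1+o(1)\}\min_{H_n}\mathrm{ISE}$.

**COROLLARY 4.1.** *Assume A1 and A2, with $h^d\le n^{-\varepsilon_0}$ on $H_n$ for some $\varepsilon_0>0$. Both $\hat h$ and $\hat h_0$ satisfy (2) with probability one in each of the following cases.*

(i) *The design is fixed and satisfies A3, and the graph joining two samples when their weights are both positive on a set of positive $F$-measure is connected.*

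(ii) *We have $d=1$, and (1) holds conditionally on i.i.d. intervals $[U_i,V_i]$, with $w_i=1_{[U_i,V_i]}$. For some $c>0$, $F([U_1,V_1])\ge c$ almost surely and $\Pr(U_1\le x\le V_1)\ge c$ on $S$. Every function that is $F$-a.e. constant on almost every interval is $F$-a.e. constant.*

*Remark 4.1.* Assume A1–A3. Suppose that the samples have comparable sizes, $\gamma_n$ is bounded away from zero, and $r_n\asymp n^{-4/5}$, as in the standard univariate case. By (6), $\hat h_0$ is optimal for $s=o(n^{1/5})$, and $\hat h$ is optimal for $s\le n^\alpha$ with any $\alpha<3/5$.

## 5. COMPARISON OF THE CRITERIA

In this section $d=1$, $f(x)=e^x/(e-1)$ on $[0,1]$, and $\pi\not\equiv0$ is smooth with support in $[1/8,1/4]$. The kernel satisfies A1 and is symmetric of even order $q$, with $\int z^qK(z)\,dz>0$. We take $H_n=[n^{-1+\varepsilon_0},n^{-\varepsilon_0}]$ with $0<\varepsilon_0<1/(2q+1)$. On the support of $\pi$, for small $h$,

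$$b_h=\beta(h)f,\qquad\beta(h)=\int K(z)e^{-hz}dz-1\asymp h^q .$$

Hence $r_n\asymp n^{-2q/(2q+1)}$. Limits are taken along values of $n$ for which the sample sizes are integers.

### 5.1. Two Samples

In our notation, criterion (28) of Wu (1997) is

$$\mathrm{CV}_W(h)=\|\hat f_h\|_\pi^2-\frac2{n-1}\sum_{j\ne l}\frac{\hat W_j}{w_j(X_j)}\,\hat p_lk_1(X_j,X_l).\tag{13}$$

The factor $W_j/w_j$ recovers $F$ only on $\{w_j>0\}$, and this causes the following failure.

**PROPOSITION 5.1.** *Take two samples of size $n/2$, with weights $1$ and $1_{[1/2,1]}$. For any minimizer of $\mathrm{CV}_W$, the ratio in (2) tends to infinity with probability one.*

This design satisfies Wu's hypotheses and those of Corollary 4.1(i).

### 5.2. Stratified Samples

Divide $[0,1]$ into $J$ intervals of equal $F$-measure. Draw $n/(2J)$ observations from each, and $n/2$ from $f$ itself.

**PROPOSITION 5.2.** *This design has $\xi=1$, $B_n=J$, $\gamma_n=1/2$ and $\kappa_n=(J-1)/2$. Suppose $K(0)>\int K^2$, as for the Epanechnikov kernel. There are $c,C_0>0$ such that, if $C_0n^{1/(2q+1)}\le J\le n^{1/2}$, then with probability one, for all large $n$,*

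$$\mathrm{ISE}(\hat h_0)\ge c\,Jn^{-1/(2q+1)}\min_{H_n}\mathrm{ISE}.$$

So $o(nr_n)$ cannot be replaced by $O(nr_n)$ in Theorem 4.1(b). The corrected bandwidth is optimal throughout this range of $J$.

### 5.3. A Limit to the Correction

Divide $[0,1]$ into consecutive intervals $D,D',D''$ of $F$-measure $1/3$. Divide $D'$ and $D''$ into $J$ cells each, $D_i'$ and $D_i''$, of equal measure. Sample $0$ has size $n/2$ and weight $1_{D\cup D'}$. For $1\le i\le J$, sample $i$ has size $m=n/(2J)$ and weight $1_{D_i'\cup D_i''}$.

**PROPOSITION 5.3.** *This design has $\xi\le4/3$, $B_n=2J$ and $\gamma_n\ge1/4$. Suppose $J\asymp n^\alpha$ with $(q+1)/(2q+1)<\alpha<1$, and $\varepsilon_0<(1-\alpha)/q$. Then for both $\hat h$ and $\hat h_0$ the ratio in (2) tends to infinity with probability one.*

For $\alpha<(q+1)/(2q+1)$, A4 holds. The growth exponent that A4 allows for $B_n$ is therefore exact for (11), for every even $q$. The designs of Sections 5.2 and 5.3 can both be regarded as $2J$ samples of equal size, so $q=2$ shows that both exponents in Remark 4.1 are sharp.

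These limits concern the stated criteria. We prove no lower bound for arbitrary selectors, and we do not treat polynomially small spectral gaps.

## 6. PROOFS

Constants $c,C$ do not depend on $n$ or $h$. An event has *high probability* if its complement has probability $O(n^{-D})$ for every $D$. Following Erdős, Knowles and Yau (2013), we write $Z\prec z$, or $Z=O_\prec(z)$, if for each $c>0$ we have $|Z|\le n^cz$ with high probability. The probability bounds are uniform in all indices and deterministic arguments, so they pass to maxima over polynomially many terms. If $|Z|\le n^Cz$ surely, then $Z\prec z$ is equivalent to $(E|Z|^p)^{1/p}\le n^{o(1)}z$ for every $p$.

Let $\hat G$ be the empirical measure, $\nu_j=\delta_{X_j}-G_j$, and $\nu=\hat G-\bar G=n^{-1}\sum\nu_j$. The norms $\|\psi\|_1,\|\psi\|_2$ refer to $\bar G$, and $\|\psi\|_\infty$ is the supremum. Put

$$\omega=(B_n/n)^{1/2},\quad\sigma=(nh^d)^{-1/2},\quad\ell=\frac{1+\log n}{\gamma_n},\quad\eta=n^{\varepsilon/4}(n^{-1/2}+\omega^2).$$

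Since $r_n\le C$, A2 and A4 give

$$\ell\prec1,\qquad n^{-1/2}\le\sigma\le1,\qquad\eta\le2n^{-\varepsilon/4}r_n^{1/2},\qquad\omega+\eta\le Cn^{-\varepsilon/4}.\tag{14}$$

We use three known inequalities. First, Bernstein's inequality gives

$$\nu(\psi)\prec n^{-1/2}\|\psi\|_2+n^{-1}\|\psi\|_\infty,\qquad\hat G(|\psi|)\prec\|\psi\|_1+n^{-1}\|\psi\|_\infty.\tag{15}$$

Second, let $A_j$ be independent centered symmetric $n\times n$ matrices with $\|A_j\|\le b$ and $\|\sum EA_j^2\|\le v$. Then $\Pr(\|\sum A_j\|\ge t)\le2n\exp\{-t^2/(2v+2bt/3)\}$ (Tropp, 2012, Theorem 1.4).

Third, let $(X_j')$ be an independent copy of the data, with empirical measure $\hat G'$. A superscript $(j)$ means that $X_j$ is replaced by $X_j'$. For a bounded statistic $Z$ and $p\ge2$, Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) gives

$$E|Z-EZ|^p\le C_p\,E\Big\{\sum_j(Z-Z^{(j)})^2\Big\}^{p/2}.\tag{16}$$

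Since $\|a_i\|_2^2\le B_n$, (15) gives $|\nu(a)|_\infty\prec\omega$. So with high probability $\max_iG(a_i)\le2$ for each $G\in\{\hat G,\hat G',\bar G\}$. Jensen's inequality and duality then give, for all $v$ and $\psi$,

$$G(|\langle a,v\rangle|^p)\le2|v|_p^p\quad(p=1,2),\qquad|G(\psi a)|_2^2\le2G(\psi^2).\tag{17}$$

Call a symmetric matrix $A$ a *Laplacian* if its row sums vanish and its off-diagonal entries are nonpositive. Then $e^{-tA}$ is stochastic. If also $A\succeq gI$ on $\mathbf 1^\perp$, we have $\|e^{-tA}-\Pi\|_{\infty\to\infty}\le\min(2,\sqrt n\,e^{-gt})$. Integrating over $t\ge0$ yields

$$\|A^+\|_{1\to1}=\|A^+\|_{\infty\to\infty}\le(1+\log n)/g.\tag{18}$$

Applied to $L$, this gives

$$|\Gamma|\le\ell B_n,\qquad\sup_x\|\Gamma(x,\cdot)\|_1\le\ell.\tag{19}$$

In particular, the operator $\Gamma\psi=\int\Gamma(\cdot,y)\psi(y)\,d\bar G(y)$ has norm at most $\ell$ on $L^2$ and on $L^\infty$.

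The linear approximation to the relative error in the masses is

$$u=\langle a,\theta\rangle=\frac1n\sum_ju_j,\qquad\theta=L^+\nu(a),\qquad u_j(x)=\nu_j(\Gamma(x,\cdot)).$$

We have $\|u\|_\infty\le|\theta|_\infty\prec\omega$. Also $\|u_j\|_\infty\le2\ell B_n$ and $\|u_j\|_1\le2\ell$ surely.

Equations (3) form a matrix scaling problem. The uniform bound in the next lemma is of the type proved for such problems by Kwok, Lau and Ramachandran (2019, Theorem 1.7); see also Micaletto (2026) for finite-sample bounds on normalizing constants. We give a proof because we need the linearization as well.

**LEMMA 6.1.** *Assume only that $\gamma_n=n^{-o(1)}$ and $B_n\le n^{1-c}$. With high probability, (3) has a unique positive solution and $I-QQ^T$ is invertible on $\mathbf 1^\perp$. The masses $\hat p_j$ are proportional to $(\xi\tau)(X_j)$ for a function $\tau$, and*

$$\|\tau-1\|_\infty\prec\omega,\qquad\hat G\{(\tau-1-u)^2\}\prec\omega^4,$$

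$$Q_{ij}=n^{-1}a_i(X_j)\{1+O_\prec(\omega)\},\qquad\|(I-QQ^T)^+-L^+\|\prec\omega.$$

*Proof.* Write $\hat W_i=W_ie^{\vartheta_i}$, $\tau=1/\langle a,e^{-\vartheta}\rangle$ and $a_i^\vartheta=a_ie^{-\vartheta_i}\tau$. Then $Q_{ij}=a_i^\vartheta(X_j)/n$. The first two equations in (3) reduce to $\hat G(a^\vartheta)=\mathbf 1$, and the third fixes an additive constant in $\vartheta$.

The function $\Phi(\vartheta)=\hat G(\log\langle a,e^{-\vartheta}\rangle)+\langle\vartheta,\mathbf 1\rangle$ has gradient $\mathbf 1-\hat G(a^\vartheta)$. Its Hessian $\mathcal L(\vartheta)$ is the Laplacian with off-diagonal entries $-n^{-1}\hat G(a_i^\vartheta a_k^\vartheta)$. So $\Phi$ is convex, and

$$e^{-4|\vartheta|_\infty}\mathcal L(0)\preceq\mathcal L(\vartheta)\preceq e^{4|\vartheta|_\infty}\mathcal L(0).$$

Now $\mathcal L(0)-L=\operatorname{diag}\nu(a)-\nu(aa^T/n)$. Since $\|aa^T/n\|\le B_n$ and $\bar G(aa^T/n)=P$, the matrix Bernstein inequality applies with $b=v=\omega^2$. It gives $\|\mathcal L(0)-L\|\prec\omega$. With high probability, therefore, $\mathcal L(\vartheta)\succeq e^{-4}\gamma_nI/2$ on $\mathbf 1^\perp$ whenever $|\vartheta|_\infty\le1$.

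Consider the equation $\dot\vartheta=\mathcal L(\vartheta)^+\nu(a)$ with $\vartheta(0)=0$. By (18), $|\dot\vartheta|_\infty\le C\ell|\nu(a)|_\infty$ while $|\vartheta|_\infty\le1$. Hence, with high probability, the solution exists on $[0,1]$, and $\sup_t|\vartheta(t)|_\infty\prec\omega$. Since $\nu(a)\perp\mathbf 1$, the gradient of $\Phi$ along the path is $-(1-t)\nu(a)$. So $\vartheta(1)$ is a critical point. By convexity and the Hessian bound it is unique up to constants.

Along the path $\|\mathcal L(\vartheta)-L\|\prec\omega$, and so $\|\mathcal L(\vartheta)^+-L^+\|\prec\omega$. Integration gives $|\vartheta(1)-\theta|_2\prec\omega^2$. At $\vartheta=\vartheta(1)$ we have $\mathcal L(\vartheta)=I-QQ^T$ and $\tau=1+\langle a,\vartheta\rangle+O(|\vartheta|_\infty^2)$. With (17), these facts give all the assertions. ∎

To handle the normalization, define

$$Y_n=1+\sqrt n\,|\nu(\xi)|+\omega^{-1}|\nu(\xi a)|_2+\hat G(\xi^2)^{1/2},\qquad\Omega_n=\{Y_n\le n^{\varepsilon/4}\}.$$

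From now on A1–A4 are in force. Bounds involving $\hat F$ are asserted on $\Omega_n$; that is, the error terms are multiplied by its indicator.

**LEMMA 6.2.** *We have $\Pr(\Omega_n)\to1$. If the design is fixed or $\sup_S\xi=O(1)$, then with probability one $\Omega_n$ occurs for all large $n$. Moreover,*

$$\hat F=\xi(1+u+\rho)\hat G\ \text{ with }\ \hat G(\rho^2)\prec\eta^2,\qquad\hat p_j=n^{-1}\xi(X_j)\{1+O_\prec(\omega+\eta)\}.\tag{20}$$

*Proof.* Since $\bar G(\xi^2)=F(\xi)\le C$ and $|a|_2^2\le B_n$, we have $EY_n^2\le C$. This proves the first claim. If $\xi$ is bounded, (15) gives $Y_n\prec1$ and the Borel–Cantelli lemma applies.

For a fixed design, regard $\xi$ and $\xi a_i$ as functions of the sampling fractions, on a small ball in $(0,\infty)^s$ around their limit. These functions and their derivatives up to order $s$ are bounded by a constant times the limiting $\xi$, which is square integrable under each $G_i$. They are thus square integrable random elements of the Hilbert space $W^{s,2}$ on the ball, which embeds in the bounded continuous functions. Doob's inequality on dyadic blocks and the Borel–Cantelli lemma show that their centered partial sums are $O(\sqrt n\log n)$ almost surely. Together with the strong law, this gives $Y_n=O(\log n)$ almost surely.

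Finally, $\hat F=\xi\tau\hat G/\hat G(\xi\tau)$, and

$$\hat G(\xi\tau)-1=\nu(\xi)+\nu(\Gamma\xi)+\langle\nu(\xi a),\theta\rangle+\hat G\{\xi(\tau-1-u)\}.$$

Here $\Gamma\xi=\langle a,L^+\bar G(\xi a)\rangle$ has $L^2$ norm at most $C\ell$ and supremum at most $C\ell\sqrt{B_n}$. So $\nu(\Gamma\xi)\prec n^{-1/2}$. The other three terms are $O_\prec(\eta)$ on $\Omega_n$, by the Cauchy–Schwarz inequality and Lemma 6.1. This proves (20). ∎

We now decompose

$$\zeta=\hat F-F=\tilde\zeta+\xi\rho\hat G,\qquad\tilde\zeta=\zeta_1+\zeta_2,\qquad\zeta_1=\xi(\nu+u\bar G),\qquad\zeta_2=\xi u\nu.$$

The measure $\tilde\zeta$ is always defined, and bounds on it do not use $\Omega_n$. Its total variation on $N$ is surely at most $n^C$, so (16) converts into bounds of type $\prec$ below.

**LEMMA 6.3.** *For bounded deterministic $\phi$ vanishing outside $N$,*

$$\tilde\zeta(\phi)\prec n^{-1/2}F(\phi^2)^{1/2}+n^{-1}\|\phi\|_\infty+\omega^2F(|\phi|),\tag{21}$$

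$$\zeta(\phi)\prec\eta\{F(\phi^2)^{1/2}+n^{-1/2}\|\phi\|_\infty\}.\tag{22}$$

*Proof.* Put $\psi=\xi\phi$. Then $\|\psi\|_1=F(|\phi|)$, $\|\psi\|_2^2\le CF(\phi^2)$ and $\|\psi\|_\infty\le C\|\phi\|_\infty$. The term $\zeta_1(\phi)=\nu(\psi+\Gamma\psi)$ obeys (21), by (15) and (19).

For $Z=\zeta_2(\phi)=\nu(\psi u)$, independence gives

$$|EZ|=n^{-2}\Big|\sum_jE\nu_j(\psi u_j)\Big|\le4\ell\omega^2\|\psi\|_1 .$$

Also,

$$n(Z-Z^{(j)})=(\psi u^{(j)})(X_j)-(\psi u^{(j)})(X_j')+\langle L^+\nu(\psi a),a(X_j)-a(X_j')\rangle.$$

With high probability $\max_j\|u^{(j)}\|_\infty\le1$. Both parts of (17), followed by (15), give

$$\sum_j(Z-Z^{(j)})^2\le C\ell^2n^{-1}(\hat G+\hat G'+\bar G)(\psi^2)\prec n^{-1}\|\psi\|_2^2+n^{-2}\|\psi\|_\infty^2.$$

Now (16) proves (21). For (22), add the bound $|\hat G(\psi\rho)|\le\{\hat G(\psi^2)\hat G(\rho^2)\}^{1/2}$ and use (15) and (20). ∎

Write $k[\mu,\mu']=\iint k(x,y)\,d\mu(x)\,d\mu'(y)$. The next lemma is the main step for both theorems.

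**LEMMA 6.4.** *For $k=k_1$ and $k=k_2$,*

$$k[\zeta,\zeta]=V(k)+O_\prec(\eta\sigma+\eta^2+\omega^2\sigma^2).\tag{23}$$

*Proof.* For large $n$, both kernels vanish outside $N\times N$. They are bounded by $Ch^{-d}$, and the integral of $|k|$ in either variable is at most $C$. Hence $\bar k(x,y)=\xi(x)\xi(y)k(x,y)$ and its transpose satisfy

$$|\bar k|\le Ch^{-d},\qquad\sup_x\|\bar k(x,\cdot)\|_1\le C,\qquad\max_j\hat G(|\bar k(X_j,\cdot)|)\prec1.\tag{24}$$

For the last bound, apply (15) to $\hat G^{(j)}$, which is independent of $X_j$. Returning to $\hat G$ costs at most $C\sigma^2$.

*Fluctuation.* The measure

$$\tilde\zeta-\tilde\zeta^{(j)}=\xi(1+u^{(j)})(\hat G-\hat G^{(j)})+\xi(u-u^{(j)})\hat G$$

is supported on $\mathcal X=\{X_l,X_l':l\le n\}$. By (18), $|\theta-\theta^{(j)}|_1\le2\ell/n$. So, by (17), this measure has total variation $O_\prec(1/n)$ on $N$.

For fixed $x$, (21) gives $\tilde\zeta(k(x,\cdot))\prec\sigma+\omega^2$. By independence the same holds at $x=X_l'$. It also holds at $x=X_l$, because $\tilde\zeta^{(l)}$ is independent of $X_l$ and replacing it by $\tilde\zeta$ costs $O_\prec(\sigma^2)$. Treating the transpose alike, we get

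$$\max_{x\in\mathcal X}\big\{|\tilde\zeta(k(x,\cdot))|+|\tilde\zeta(k(\cdot,x))|\big\}\prec\sigma+\omega^2.\tag{25}$$

For $Z=k[\tilde\zeta,\tilde\zeta]$, bilinearity now gives $\max_j|Z-Z^{(j)}|\prec n^{-1}(\sigma+\omega^2)+n^{-2}h^{-d}$. By (16),

$$Z-EZ\prec n^{-1/2}(\sigma+\omega^2).$$

*Mean.* For $\phi$ as in Lemma 6.3, put $\psi=\xi\phi$, $v=\bar G(\psi a)$ and $\chi=\psi+\langle a,L^+v\rangle$. Then $\zeta_1(\phi)=\nu(\chi)$, and

$$\bar G(\chi a)=\Pi v+L^+v,\qquad\bar G(\chi^2)=\bar G(\psi^2)+2\langle v,L^+v\rangle+\langle L^+v,PL^+v\rangle.$$

Therefore

$$nE\zeta_1(\phi)^2=\bar G(\chi^2)-|\bar G(\chi a)|_2^2=F(\xi\phi^2)+\langle v,L^+v\rangle-F(\phi)^2.$$

By polarization this identifies the signed measure $E(\zeta_1\otimes\zeta_1)$ on $N\times N$. Thus

$$Ek[\zeta_1,\zeta_1]=V(k)-n^{-1}k[F,F]=V(k)+O(1/n).$$

Next, $\zeta_1=n^{-1}\sum_i\xi(\nu_i+u_i\bar G)$ and $\zeta_2=n^{-2}\sum_{j,l}\xi u_l\nu_j$. In any product, a term in which some index occurs exactly once has mean zero. In $Ek[\zeta_1,\zeta_2]$ and $Ek[\zeta_2,\zeta_1]$ only the terms with $i=j=l$ remain. Their total is at most $C\ell^2n^{-2}h^{-d}B_n\prec\omega^2\sigma^2$.

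Finally,

$$Ek[\zeta_2,\zeta_2]=n^{-4}\sum_{j,j',l,l'}E\,\bar k[u_l\nu_j,u_{l'}\nu_{j'}].$$

For $j=j'$, sum over $l,l'$ first. These terms total at most $C\sigma^2E\|u\|_\infty^2\prec\sigma^2\omega^2$. For $j\ne j'$ only $\{l,l'\}=\{j,j'\}$ contributes. These terms total at most $C\ell^2B_n^2n^{-2}\iint|\bar k|\,d\bar G\,d\bar G\prec\omega^4$.

*Remainder.* By (20) and (25), the two cross terms between $\xi\rho\hat G$ and $\tilde\zeta$ are $O_\prec(\eta(\sigma+\omega^2))$. By (24) and Schur's test, $\bar k[\rho\hat G,\rho\hat G]\prec\eta^2$. Since $n^{-1/2}+\omega^2\le\eta$, the three parts together give (23). ∎

The matrices $Q$ and $Q^T$ preserve $\mathbf 1$ and $\mathbf 1^\perp$, so $M-I=Q^T(I-QQ^T)^+Q$. Hence $\mathrm{CV}=\mathrm{CV}_0+2\hat\Delta$, where

$$\hat\Delta(h)=\sum_{j,l}A_{jl}\{Q^T(I-QQ^T)^+Q\}_{jl},\qquad A_{jl}=\hat p_j\hat p_lk_1(X_j,X_l).$$

**LEMMA 6.5.** $\hat\Delta(h)-\Delta(h)\prec\omega^2\sigma+(\omega+\eta)\sigma^2$.

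*Proof.* We make three replacements.

First replace $(I-QQ^T)^+$ by $L^+$. By (20) and (24), the Frobenius norm of $A$ is $O_\prec(\sigma/\sqrt n)$. Also $\|Q\|\le1$ and $\|Q\|_F^2\le n\max Q_{ij}\prec B_n$. The error is therefore at most

$$\|A\|_F\,\|Q\|_F\,\|(I-QQ^T)^+-L^+\|\prec\omega^2\sigma .$$

We are left with $\sum A_{jl}Q_{ij}L^+_{ii'}Q_{i'l}$, summed over all four indices. The absolute values of its terms total at most $\max|A_{jl}|\sum_{i,i'}|L^+_{ii'}|$, which is $O_\prec(\sigma^2)$ by (18). Second, replace $\hat p_j$ by $\xi(X_j)/n$ and $Q_{ij}$ by $a_i(X_j)/n$. By (20) and Lemma 6.1 this costs $O_\prec((\omega+\eta)\sigma^2)$. The result is $n^{-1}\Psi[\hat G,\hat G]$ with $\Psi=\bar k_1\Gamma$.

Third, replace $\hat G$ by $\bar G$, which gives $\Delta(h)$. The difference is $n^{-1}(\Psi[\hat G,\nu]+\Psi[\nu,\bar G])$. By (19), $\|\Psi(x,\cdot)\|_2\prec h^{-d}\sqrt{B_n}$ and $|\Psi|\prec h^{-d}B_n$. So (15) gives $\nu(\Psi(x,\cdot))\prec h^{-d}\omega$. This holds also at $x=X_j$, since passing from $\nu^{(j)}$ to $\nu$ costs $O_\prec(h^{-d}\omega^2)$. Moreover $\sup_x|\bar G(\Psi(x,\cdot))|\prec h^{-d}$, so $\Psi[\nu,\bar G]\prec h^{-d}n^{-1/2}$. The third error is thus $O_\prec(\omega\sigma^2)$. ∎

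*Proof of Theorem 3.1.* Since $L^+\succeq0$, the second term of $V(k_2)$ is nonnegative. Let $\varphi_h(y)=h^dk_2(y,y)=\int\pi(y+hz)K^2(z)\,dz$. This function is uniformly bounded, and $F(\varphi_h)\to\int K^2\int\pi f>0$ as $h\to0$. Because $F(1/\xi)=1$,

$$F(\xi\varphi_h)\ge F(\varphi_h^{1/2})^2\ge cF(\varphi_h)^2 .$$

Hence $R\ge cR_0$ on $H_n$ for large $n$.

With $\phi_h(y)=\int\pi(t)b_h(t)K_h(t-y)\,dt$, we have

$$\mathrm{ISE}(h)=\|b_h\|_\pi^2+2\zeta(\phi_h)+k_2[\zeta,\zeta].$$

Here $\|\phi_h\|_\infty\le C$, and $F(\phi_h^2)\le C\|b_h\|_\pi^2$ by Young's inequality. Thus (14), (22) and (23) give $\mathrm{ISE}(h)-R(h)\prec n^{-\varepsilon/4}R_0(h)$.

This bound holds simultaneously on any net in $H_n$ of polynomial size. If $b$ is the Hölder exponent of $K$, then on $H_n$

$$\sup|K_h-K_{h'}|+\int|K_h-K_{h'}|\le n^C|h-h'|^b .$$

So $\mathrm{ISE}$, $R$ and $R_0$ are Hölder in $h$ with polynomial constants. Since $R_0\ge1/n$, a fine enough net gives (9). Take $E_n$ to be the intersection of $\Omega_n$ with the resulting high probability event. Lemma 6.2 and the Borel–Cantelli lemma finish the proof. ∎

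*Proof of Theorem 4.1.* Put $C_n=-\|f\|_\pi^2-2\zeta(\pi f)$. Expanding (10) gives the identity

$$\mathrm{CV}_0(h)-\mathrm{ISE}(h)-C_n=-2\zeta(\pi b_h)-2k_1[\zeta,\zeta]+2K_h(0)\sum_j\hat p_j^2\pi(X_j).$$

By (22), the first term on the right is $O_\prec(\eta R_0(h)^{1/2})$. By (15) and (20), the last equals

$$2n^{-1}K_h(0)F(\pi\xi)+O_\prec((\omega+\eta)\sigma^2).$$

Its main part cancels the first term of $-2V(k_1)$, leaving $-2\Delta(h)$. By Lemmas 6.4 and 6.5 and (14), the left side of (12) is $O_\prec(n^{-\varepsilon/4}R_0(h))$. Since $\|M\|\prec1$, the same net argument proves (12) for all $h\in H_n$.

By Theorem 3.1, $\mathrm{ISE}\ge cR_0$ on $E_n$. So $\mathrm{CV}(h)-C_n=\{1+O(n^{-\varepsilon/5})\}\mathrm{ISE}(h)$ uniformly in $h$, and (a) follows.

For (b), let $v_i$ be orthonormal eigenvectors of $P$. The functions $e_i=\mu_i^{-1/2}\langle a,v_i\rangle$, for $\mu_i>0$, are orthonormal in $L^2(\bar G)$. Summing over these $i\ge2$,

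$$n\Delta(h)=\sum\frac{\mu_i}{1-\mu_i}t_i=\sum\Big(\mu_i+\frac{\mu_i^2}{1-\mu_i}\Big)t_i,\qquad t_i=\bar k_1[e_i\bar G,e_i\bar G].$$

By (24), Schur's test gives $|t_i|\le C$, and Bessel's inequality gives $\sum t_i^2\le Ch^{-d}$. Hence

$$|\Delta(h)|\le C\{\sigma(\kappa_n/n)^{1/2}+\kappa_n/n\}.$$

When $\kappa_n=o(nr_n)$ this is $o(R_0(h))$ uniformly, and (b) follows from (12). ∎

*Proof of Corollary 4.1.* By (6) and Remark 3.1, it suffices to check A3 and to show that $B_n$ and $1/\gamma_n$ are bounded.

(i) $B_n$ is bounded by (6). The nonzero eigenvalues of $P$ are those of the $s\times s$ stochastic matrix with entries $(n_k/n)\bar G(a_ia_k)$, where $i,k$ now index samples. By dominated convergence this matrix tends to an irreducible one. So $\gamma_n$ has a positive limit.

(ii) By the Glivenko–Cantelli theorem for quadrants, with the bounded weights $W_i^{-1}$ and $W_i^{-2}$, both $1/\xi(x)$ and $n^{-1}\sum w_i(x)w_i(y)/W_i^2$ converge uniformly, almost surely. The first limit, $m(x)$, lies in $[c,1/c]$. Thus $\sup_S\xi$ and $B_n$ are eventually bounded.

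The nonzero eigenvalues of $P$ are those of the operator on $L^2(F)$ with kernel

$$\{\xi(x)\xi(y)\}^{1/2}\,n^{-1}\sum_iw_i(x)w_i(y)/W_i^2 .$$

This converges in norm to a compact operator $T$. The quadratic form of $I-T$ at $m^{1/2}\psi$ is $E\operatorname{Var}\{\psi(X_1)\mid U_1,V_1\}$, which vanishes only for constant $\psi$. So the eigenvalue $1$ of $T$ is simple and $\liminf\gamma_n>0$. Now apply Theorem 4.1 conditionally on the intervals. ∎

In the remaining proofs $\xi$ is bounded, and asymptotic statements hold with probability one.

*Proof of Proposition 5.1.* Every $X_j<1/2$ belongs to the first sample, and has $\hat W_j=1$ and $\hat p_j=2/n$. Therefore

$$\mathrm{CV}_W=t\,\mathrm{CV}_0+(1-t)\|\hat f_h\|_\pi^2,\qquad t=\frac n{2n-2}\to\frac12 .$$

Also,

$$\|\hat f_h\|_\pi^2=\mathrm{ISE}(h)+\{1+2\beta(h)\}\|f\|_\pi^2+2\zeta(K_h*(\pi f)).$$

Since $K_h*(\pi f)-\pi f=O(h^q)$, (22) and the net argument show that the last term is $2\zeta(\pi f)+o(h^q)$ uniformly. As $\Gamma$ is bounded, $R\asymp R_0$ and $\Delta=O(1/n)$. So, apart from a term free of $h$,

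$$\mathrm{CV}_W(h)=\{1+o(1)\}\{R(h)+\beta(h)\|f\|_\pi^2\}\asymp h^q+(nh)^{-1}.$$

Any minimizer is thus of order $n^{-1/(q+1)}$. Its ISE is at least $cn^{-q/(q+1)}$, which is of larger order than $r_n$. ∎

*Proof of Proposition 5.2.* Write $x\sim y$ for points in the same stratum. Directly from (4), $\xi=1$, $B_n=J$ and $\langle a(x),a(y)\rangle=(1+J1_{x\sim y})/2$. The nonzero eigenvalues of this kernel, which are those of $P$, are $1$ and $1/2$, the latter with multiplicity $J-1$. This gives $\gamma_n$, $\kappa_n$ and $\Gamma=J1_{x\sim y}-1$. It follows that $|\Delta(h)|\le C/(nh)$ and $R\asymp R_0$. Condition A4 holds by Remark 3.1.

The measure $J1_{x\sim y}\,dF\,dF$ has marginals $F$ and is concentrated on $|x-y|\le C/J$. Take $h_1=t/J$ for a constant $t\ge1$, so that $h_1\in H_n$ for large $n$. For $x\sim y$ and $k\in\{k_1,k_2\}$ we have $h_1|k(x,y)-k(x,x)|\le Ct^{-b}$. Hence

$$nh_1\{R(h_1)-2\Delta(h_1)\}=2\Big(\int K^2-K(0)\Big)\int\pi f+O\big(t^{-b}+(t/C_0)^{2q+1}\big)+o(1).$$

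Fix $t$ large, and then $C_0$ large. We obtain $R(h_1)-2\Delta(h_1)\le-cJ/n$ and $R(h_1)\le CJ/n$.

Since $\mathrm{CV}_0(\hat h_0)\le\mathrm{CV}_0(h_1)$, (9) and (12) force $\Delta(\hat h_0)\ge cJ/(4n)$ for large $n$. As $|\Delta|\le CR_0\le C'\,\mathrm{ISE}$, we get $\mathrm{ISE}(\hat h_0)\ge c'J/n$. On the other hand, $\min\mathrm{ISE}\le Cr_n$. ∎

*Proof of Proposition 5.3.* By (4), $\xi=2/3$ on $D'$, $\xi=4/3$ elsewhere, and $B_n=2J$. Every entry in the $n/2$ columns of $P$ belonging to sample $0$ is at least $1/(2n)$. Doeblin's bound gives $\gamma_n\ge1/4$. Thus Lemma 6.1 applies.

Let $N_0$ and $N_i$ count the points of sample $0$ in $D$ and $D_i'$. Let $Z_i$ count the points of sample $i$ in $D_i'$. With high probability all these counts are positive. Substitution shows that (3) is solved by the constants $n/(2T)$ for sample $0$ and $mN_i/(Z_iT)$ for sample $i$, where

$$T=N_0+\sum_{i=1}^JN_i\,m/Z_i .$$

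In particular, $\hat p_j=1/T$ for $X_j\in D$.

The $Z_i$ are independent $\mathrm{Bin}(m,1/2)$ variables, independent of sample $0$. With high probability $m/Z_i$ equals $m/\max(Z_i,m/4)$ for all $i$. By Taylor expansion, the latter variable has mean $2+2/m+o(1/m)$ and variance $O(1/m)$. Also $N_0=n/4+O_\prec(\sqrt n)$, $\max_{i\ge1}N_i\prec m$, and $m\le n^{1/2-c}$. Bernstein's inequality, conditionally on sample $0$, gives $T=3n/4+\{1+o(1)\}n/(2m)$. So on the support of $\pi$,

$$\hat f_h=(1-\beta_n)f_h^*,\qquad\beta_n\sim\frac2{3m},\qquad f_h^*=\frac4{3n}\sum_{j\in\text{sample }0}K_h(\cdot-X_j).$$

The condition on $\alpha$ gives $r_n\le n^{-c}\beta_n^2$ for large $n$.

Now $\frac32f_h^*$ is the ordinary kernel estimate from sample $0$, whose density $\frac32f1_{D\cup D'}$ does not depend on $n$. Our $\mathrm{CV}_0$ is $\frac49(1-\beta_n)^2$ times the criterion (10) of that direct sample. Theorems 3.1 and 4.1, applied to that sample, show that apart from a term free of $h$,

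$$\mathrm{CV}_0(h)=\{1+o(1)\}\|f_h^*-f\|_\pi^2\asymp R_0(h)\qquad\text{uniformly on }H_n .$$

For $X_j\in D$, column $j$ of $Q$ has squared Euclidean norm $2/n$. By Lemma 6.1, $|(M-I)_{jl}|\le C/n$ when $X_j,X_l\in D$. Then (24), which does not use A4, and the net argument give $\sup_h|\hat\Delta(h)|\prec1/n$, which is negligible beside $r_n$.

Hence, for $\tilde h=\hat h$ or $\hat h_0$, we have $\|f^*_{\tilde h}-f\|_\pi^2=O(r_n)$. It follows that $\mathrm{ISE}(\tilde h)\sim\beta_n^2\|f\|_\pi^2$.

On the other hand, choose $h_1\asymp n^{-(1-\alpha)/q}$ with $\beta(h_1)=2/(3m)$. Then $h_1\in H_n$ and $1/(nh_1)=O(r_n)$. On the support of $\pi$,

$$\hat f_{h_1}-f=(1-\beta_n)(f_{h_1}^*-K_{h_1}*f)+\{(1-\beta_n)(1+\beta(h_1))-1\}f .$$

The first term has squared norm $O_\prec(r_n)$, by Lemma 6.4 for the direct sample. The second has norm $o(\beta_n)$. Thus $\mathrm{ISE}(h_1)=o(\beta_n^2)$, and the ratio in (2) diverges. ∎
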